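\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\def\RR{\mathbb{R}}
\def\mc{\mathcal}
\def\ii{\mathrm{i}}
\def\He{\operatorname{He}}
\def\tr{\operatorname{tr}}
\def\Re{\operatorname{Re}}
\def\qedp{\hfill{$\blacksquare$}\medskip}
\def\qed{\hfill{$\square$}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\title{\bf Synchronization of All Passive Systems over Periodically Switching Graphs: A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper characterizes the periodically switching directed graphs over which static diffusive output coupling synchronizes every passive and observable linear system. For finitely many graphs with connected union, this happens if and only if their Laplacians satisfy, with arbitrarily small slack, a common quadratic Lyapunov inequality on the disagreement space. The order and the durations of the graphs play no role. If the condition holds, synchronization is exponential under every uniformly connected schedule with a dwell time. If it fails, then for each periodic schedule using all the graphs there is an asymptotically stable, passive, time-invariant multi-input system whose identical copies diverge. The same construction shows that weight balance is necessary for non-identical passive systems when the union is strongly connected, and that the criterion of Wu and Chua gives the exact threshold for identical autonomous nonlinear systems with an incremental shortage of passivity.
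\end{abstract}

\section{Introduction}
Diffusive coupling is the simplest way of bringing a group of dynamical systems to agreement. Each system is driven by the differences between its neighbors' outputs and its own, and no controller state is stored or transmitted. It is the natural model for many physical networks, and it is important to know what it demands of the communication graph.

For {\it integrators}, the demand is very mild: a uniformly connected graph suffices, even if it is directed and time-varying \cite{Mo}. Scardovi and Sepulchre \cite{SS} extended this result to stabilizable and detectable linear systems without exponentially unstable modes, by means of dynamic controllers that exchange their states. For static diffusive coupling of passive systems they needed more, namely a graph that is connected and balanced at all times, or symmetric with a uniform observability property. Their simulations on a periodically switching graph suggested that some additional condition is unavoidable, but they did not identify it.

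For {\it passive} systems, later work has enlarged the list of sufficient conditions. A fixed connected digraph is enough for identical linear systems \cite{Tu1}, and so is a uniformly connected undirected graph with a dwell time \cite{SuHu}. Directed switching is covered in \cite{QMYW} under further assumptions and with a dwell time that depends on the system, and particular examples of failure appear in \cite{Tu2,QMYW}. Non-identical systems are treated on balanced graphs in \cite{ChSp}, and identical nonlinear systems through a matrix inequality in \cite{WuCh,Wu}. These results rest on quadratic functions of the network variables, and it is known that the underlying passivity property of the graph can be lost when it is unbalanced \cite{YuZe}. However, consensus algorithms converge on families of graphs that admit no quadratic Lyapunov function at all \cite{OlTs}. One may therefore suspect that the conditions reflect only the method of proof.

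The present paper shows that the quadratic condition is necessary. To a finite family of graphs $\mc L$ we attach a number $\alpha(\mc L)$, the best decay rate that a common quadratic Lyapunov function certifies for the associated consensus algorithms. Suppose that the union of the graphs is connected. The main result is that the following are equivalent: (i) $\alpha(\mc L)\ge0$; (ii) all passive observable linear systems synchronize under {\it every} uniformly connected schedule with a dwell time; (iii) they all synchronize under {\it one} periodic schedule that uses every graph. Thus neither slow nor fast periodic switching can repair a family with $\alpha(\mc L)<0$. If idle intervals are allowed and the schedule is free, a single bank of $N-1$ harmonic oscillators with scalar input detects every such family on $N$ nodes. More generally, $\alpha(\mc L)$ is the exact threshold for the shortage of passivity that the network tolerates. To our knowledge, these are the first necessary and sufficient conditions of this kind on a switching directed graph.

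The result differs from converse passivity theorems such as \cite{KhSc}, where the two sides of a feedback loop are not constrained to have a network structure. It is closer to the theorems of robust control stating that a multiplier test becomes exact against time-varying perturbations \cite{Sh}, or after a lifting of the dimension \cite{BFT,KhSch}. From that literature we take the idea of building a counterexample from the dual of an infeasible matrix inequality. The new difficulty is that the schedule is prescribed, while the counterexample must be time-invariant and of finite order. We overcome it with a resonator that stores a traveling pulse and presents it to each graph through a different port.

The paper is organized as follows. Section \ref{sec:pre} defines the index $\alpha$ and states the problem. Section \ref{sec:suf} proves sufficiency, and Section \ref{sec:nec} proves necessity and the main equivalence. Section \ref{sec:ext} treats non-identical systems and nonlinear systems. In Section \ref{sec:ex} the condition is evaluated on several families of graphs.

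\section{Preliminaries}\label{sec:pre}
\subsection{Notation and Terminology}
We write $\He M=(M+M^*)/2$, and inequalities between Hermitian matrices refer to the semidefinite order. The standard basis vectors are $e_k$, and $1_N$ is the vector of ones. Fix $N\ge2$ and a matrix $U\in\RR^{N\times(N-1)}$ whose columns form an orthonormal basis of $1_N^\perp$. When convenient, a stack of vectors $w_1,\ldots,w_p$ is identified with the matrix $W$ whose rows are $w_k^T$. The Kronecker product $M\otimes K$ then acts as $W\mapsto MWK^T$.

\subsection{Switching Graphs}
A graph on $N$ nodes is given by weights $a_{kj}\ge0$, $j\ne k$, where $a_{kj}>0$ means that node $k$ listens to node $j$. Its Laplacian is defined by $(Lv)_k=\sum_ja_{kj}(v_k-v_j)$, and its reduced Laplacian is $\Lambda=U^TLU$, so that $U^TL=\Lambda U^T$. The graph is {\it connected} if some node can be reached from all the others along links $k\to j$ with $a_{kj}>0$, and {\it strongly connected} if every node can. It is {\it balanced} if $1_N^TL=0$. We use two standard facts: the nonzero eigenvalues of $L$ have positive real part, and $\Lambda$ is nonsingular if and only if the graph is connected.

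Throughout, $\mc L=\{L_\nu\}$ is a finite family of Laplacians, with reduced Laplacians $\Lambda_\nu$. The union of several graphs is the graph of the sum of their Laplacians. A {\it switching signal} $\sigma$ is a right-continuous, piecewise constant choice of the index $\nu$, with finitely many switches in bounded intervals. We denote by $a_{kj}(t)$ the weights of $L_{\sigma(t)}$.

\begin{definition}
A switching signal is {\em admissible} if there are $\tau,T>0$ such that its maximal intervals of constancy have length at least $\tau$, and the graphs active in any interval of length $T$ have a connected union. It is {\em cyclic} if it is periodic and takes every value $\nu$.
\end{definition}
If the union of $\mc L$ is connected, every cyclic signal is admissible.

\subsection{The Index of a Family of Graphs}
Let $\{M_\nu\}$ be finitely many real $p\times p$ matrices. By a {\it cone} we mean either the set of all real positive semidefinite $p\times p$ matrices (the {\it full} cone), or a finitely generated convex subcone of it that contains a positive definite matrix. The index of $\{M_\nu\}$ with respect to a cone $\mc Q$ is
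\begin{equation}\label{index}
\sup\{a\in\RR:\ \He(QM_\nu)\ge aQ\ \text{ for all }\nu,\ \text{ for some }Q\in\mc Q,\ Q>0\}.
\end{equation}
\begin{definition}
$\alpha(\mc L)$ is the index of $\{\Lambda_\nu\}$ with respect to the full cone.
\end{definition}
For fixed $a$, the condition in (\ref{index}) is a linear matrix inequality. For a single graph, $\alpha$ is the smallest real part of an eigenvalue of $\Lambda$. For balanced graphs, $Q=I$ shows that $\alpha\ge0$.

\begin{lemma}\label{le:basic}
(a) If the index is nonnegative, then $\He(QM_\nu)\ge0$ for all $\nu$, for some nonzero $Q\in\mc Q$.\\
(b) Let $Q\ge0$, let the subspace $\mc E$ be invariant under $M$, and let $v^TQMv\ge0$ on $\mc E$. Then $\mc E\cap\ker Q$ is invariant under $M$.\\
(c) If the index with respect to the full cone is nonnegative, then in a suitable basis all $M_\nu$ are block triangular, and every diagonal block $\Gamma$ satisfies $\He\Gamma\ge0$.\qed
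\end{lemma}
\emph{Proof:} For (a), normalize to unit trace the matrices $Q$ obtained for $a\uparrow0$, and take a limit point. For (b), let $v\in\mc E\cap\ker Q$. The nonnegative form vanishes at $v$, so by polarization $w^TQMv=0$ for all $w\in\mc E$. The choice $w=Mv$ gives $QMv=0$. For (c), take $Q$ from (a). Its kernel is invariant by (b). On the quotient by the kernel, $Q$ is an inner product, and an orthonormal basis yields blocks with $\He\Gamma\ge0$. The restrictions to $\ker Q$ again have nonnegative index, and we conclude by induction on $p$.\qedp

\subsection{The Problem}
Consider $N$ identical systems with static diffusive coupling,
\begin{align}
\dot x_k&=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad x_k\in\RR^n,\label{sys}\\
u_k&=\sum_{j}a_{kj}(t)(y_j-y_k).\label{cpl}
\end{align}
For $\gamma\in\RR$, the system is {\it $\gamma$-passive} if some $P>0$ satisfies
\[
PA+A^TP\le2\gamma C^TC,\qquad B^TP=C.
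\]
The case $\gamma=0$ is passivity. Positive $\gamma$ is a shortage of passivity and allows unstable modes. We always choose coordinates with $P=I$, so that $C=B^T$. The disagreement $\zeta=(U^T\otimes I_n)x$ obeys
\begin{equation}\label{dis}
\dot\zeta=(I\otimes A-\Lambda_{\sigma(t)}\otimes BB^T)\zeta .
\end{equation}
We say that the system {\it synchronizes} if all solutions of (\ref{dis}) tend to zero, that it does so {\it exponentially} if (\ref{dis}) is uniformly exponentially stable, and that it {\it diverges} if some solution of (\ref{dis}) grows exponentially.

Exponential synchronization implies convergence to a common solution of $\dot x_0=Ax_0$, as required in \cite{SS}. Indeed, $u_k$ then decays exponentially, and so does the component of $x_k$ in the stable subspace of $A$. The complementary component differs from a free solution by $\int_t^\infty e^{A(t-s)}P_+Bu_k(s)\,ds$, where $P_+$ is the corresponding spectral projection, and this also decays exponentially.

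\medskip
\emph{Problem:} Find the families $\mc L$ and the switching signals for which every passive observable system synchronizes.\qed

\section{Synchronization under the index condition}\label{sec:suf}
Part (a) of the next theorem is the usual Lyapunov argument. Part (b) includes the boundary case $\alpha=0$. That case is essential, because $\alpha\le0$ as soon as one of the graphs is disconnected. Its proof is an invariance argument in the spirit of \cite{SuHu}.

\begin{theorem}\label{th:suf}
(a) If $\gamma<\alpha(\mc L)$, every $\gamma$-passive observable system synchronizes exponentially under every switching signal.\\
(b) If $\alpha(\mc L)\ge0$, every passive observable system synchronizes exponentially under every admissible signal.\qed
\end{theorem}
\emph{Proof:} (a) Take $a>\gamma$ and $Q$ as in (\ref{index}). Let $V=\frac12\zeta^T(Q\otimes I)\zeta$ and $\eta=(I\otimes C)\zeta$. Then
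\[
\dot V\le-(a-\gamma)\,\eta^T(Q\otimes I)\eta .
\]
Choose $H$ with $A+HC$ Hurwitz and write (\ref{dis}) as
\[
\dot\zeta=(I\otimes(A+HC))\zeta-(I\otimes H+\Lambda_\sigma\otimes B)\eta .
\]
Since $\int_{t_0}^\infty|\eta|^2$ is bounded by a multiple of $V(t_0)$, we get $\int_{t_0}^\infty V\le cV(t_0)$, with $c$ independent of $t_0$. As $V$ is nonincreasing, $V(t_0+2c)\le V(t_0)/2$.

(b) A block triangular linear system with bounded coefficients is uniformly exponentially stable if its diagonal blocks are. By Lemma \ref{le:basic}(c) it suffices to study
\begin{equation}\label{block}
\dot W=WA^T-\Gamma_{\sigma(t)}WBB^T,
\end{equation}
where the $\Gamma_\nu$ are corresponding diagonal blocks of the $\Lambda_\nu$ and $\He\Gamma_\nu\ge0$. The Frobenius norm of $W$ is nonincreasing.

Fix $\nu$. Because $\He\Gamma_\nu\ge0$, we have $\ker\Gamma_\nu=\ker\Gamma_\nu^T$, so this kernel and its orthogonal complement are both invariant. On the complement, every eigenvalue $\lambda$ of $\Gamma_\nu$ has $\Re\lambda>0$. For such $\lambda$ the matrix $A-\lambda BB^T$ is Hurwitz: if $(A-\lambda BB^T)v=sv$ with $\Re s\ge0$, multiplication by $v^*$ gives $B^Tv=0$, and then $v=0$ by observability. Hence, if $\sigma$ is frozen at $\nu$, the component of $W$ in $(\ker\Gamma_\nu)^\perp$ tends to zero. Its squared norm is analytic and nonincreasing, so it decreases strictly unless it is zero. Consequently, if $\|W\|$ is constant on an interval where $\sigma=\nu$, the columns of $W$ lie in $\ker\Gamma_\nu$ and $\dot W=WA^T$.

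Now suppose that $\|W\|$ is constant over consecutive intervals whose graphs, indexed by $\nu\in\mc J$, have a connected union. Then $W(t)=W(t_0)e^{A^T(t-t_0)}$ has a fixed column space, which lies in $\ker\sum_{\nu\in\mc J}\Gamma_\nu$. This sum is a diagonal block of the nonsingular block triangular matrix $\sum_{\nu\in\mc J}\Lambda_\nu$, so $W=0$. The transition matrix over these intervals therefore has norm less than one.

Finally, cut the time axis into pieces with lengths in $[\tau,2\tau]$ on which $\sigma$ is constant. Any $\lceil T/\tau\rceil+1$ consecutive pieces have a connected union. There are finitely many sequences of graphs of this length, and the durations range over a compact set. The norms of the transition matrices are thus bounded by a constant less than one.\qedp

\section{Necessity of the index condition}\label{sec:nec}
The first step turns the failure of (\ref{index}) into a configuration that draws energy from the graphs. It refines the theorem of alternatives for simultaneous Lyapunov inequalities (see \cite{BoYa}): passing to an invariant subspace makes the dual inequality strict.

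\begin{lemma}\label{le:dual}
Let $\gamma$ exceed the index of $\{M_\nu\}$ with respect to a cone $\mc Q$. Then there exist a nonzero subspace $\mc E$ invariant under all $M_\nu$, a matrix $Z\in\RR^{p\times d}$ whose columns are a basis of $\mc E$, and real $d\times d$ matrices $X_\nu>0$, such that
\begin{equation}\label{R}
R=\sum_\nu(M_\nu-\gamma I)ZX_\nu
\end{equation}
satisfies $\tr(Z^TQR)<0$ for every $Q\in\mc Q$ with $QZ\ne0$. For the full cone, writing $M_\nu Z=Z\Gamma_\nu$, this means that
\begin{equation}\label{F}
R=ZF,\qquad F=\sum_\nu(\Gamma_\nu-\gamma I)X_\nu,\qquad \He F<0 .
\end{equation}
\qed
\end{lemma}
\emph{Proof:} Fix $a$ strictly between the index and $\gamma$. Call an invariant subspace {\it good} if some $Q\in\mc Q$ satisfies $v^TQv>0$ and $v^TQ(M_\nu-aI)v>0$ for all $\nu$ and all nonzero $v$ in the subspace. The zero subspace is good, and $\RR^p$ is not. Let $\mc E$ be an invariant subspace of minimal dimension that is not good, with basis matrix $Z$.

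We claim that no $Q\in\mc Q$ with $QZ\ne0$ satisfies $v^TQ(M_\nu-\gamma I)v\ge0$ on $\mc E$ for all $\nu$. Otherwise $\mc E'=\mc E\cap\ker Q$ is invariant by Lemma \ref{le:basic}(b), and it is smaller than $\mc E$. So it is good, with some matrix $Q'$. For $c>0$ and $v\in\mc E$,
\[
v^T(cQ+Q')(M_\nu-aI)v\ge c(\gamma-a)\,v^TQv+v^TQ'(M_\nu-aI)v .
\]
On the unit sphere of $\mc E$ the last term is positive wherever $v^TQv=0$. By compactness the right side is positive on the whole sphere for large $c$. Also $v^T(cQ+Q')v>0$ there. Then $\mc E$ is good, a contradiction.

The set $\mc B=\{Z^TQZ:\ Q\in\mc Q,\ \tr Z^TQZ=1\}$ is nonempty, convex and compact for both types of cone. Let $\mc X$ be the set of tuples $X_\nu\ge0$ with total trace one. By the claim, for every $Y\in\mc B$ the bilinear function $\sum_\nu\tr\big(Y(\Gamma_\nu-\gamma I)X_\nu\big)$ is negative at some point of $\mc X$. By the minimax theorem, one point of $\mc X$ makes it negative on all of $\mc B$. A small perturbation makes each $X_\nu$ positive definite.\qedp

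The matrix $X_\nu$ prescribes a coupling gain to be used while graph $\nu$ is active. A time-invariant system cannot switch its gains, so we obtain the same effect from a traveling pulse. Fix a cyclic signal $\sigma$ of period $T$, extend it periodically to $\RR$, and let $\omega=2\pi/T$. Choose times $t_\nu$ and $\delta\in(0,T/2)$ such that
\begin{equation}\label{taps}
\sigma(t_\nu+\xi)=\nu\qquad\text{for }|\xi|\le\delta .
\end{equation}
The pulse is a shifted Dolph--Chebyshev window \cite{Do}. The property we need is that {\it every one} of its Fourier coefficients is large compared with its size outside $[-\delta,\delta]$.

\begin{lemma}\label{le:win}
Let $\kappa=\tan^2(\omega\delta/2)$. For each $\ell\ge1$ there is a trigonometric polynomial $\phi(\xi)=\sum_{|m|\le\ell}c_me^{\ii m\omega\xi}$ such that $\phi\ge0$ everywhere, $\phi\le2$ for $\delta\le|\xi|\le T/2$, and $c_m=c_{-m}\ge\ell\kappa/2$ for $|m|\le\ell$.\qed
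\end{lemma}
\emph{Proof:} Let $\mc T_\ell$ be the Chebyshev polynomial of degree $\ell$, put $\vartheta=\omega\xi$, and set
\[
\phi=1+\mc T_\ell\big(\cos\vartheta+\kappa(1+\cos\vartheta)\big).
\]
The argument of $\mc T_\ell$ is at least $-1$, and it is at most $1$ when $\omega\delta\le|\vartheta|\le\pi$. This gives the bounds on $\phi$. Since $\mc T_\ell'(\cos\vartheta)=\ell\sum_{j=0}^{\ell-1}e^{\ii(\ell-1-2j)\vartheta}$, the derivative of a Chebyshev polynomial is a nonnegative combination of Chebyshev polynomials. By induction the same holds for all derivatives. Every term in the Taylor expansion of $\mc T_\ell$ around $\cos\vartheta$ therefore has nonnegative Fourier coefficients. In the first order term $\kappa(1+\cos\vartheta)\mc T_\ell'(\cos\vartheta)$, all coefficients with $|m|\le\ell$ are at least $\ell\kappa/2$.\qedp

Given $d\times d$ matrices $X_\nu>0$, let $\mc H$ be the space of $\RR^d$-valued $T$-periodic trigonometric polynomials of degree at most $\ell$, with inner product $\frac1T\int_0^Tw^Tw'\,d\xi$. We identify $\mc H$ with $\RR^n$, $n=d(2\ell+1)$, through an orthonormal basis. Define
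\[
Sw=\frac{dw}{d\xi},\qquad C_0w=\big(X_\nu^{1/2}w(-t_\nu)\big)_\nu,\qquad G=C_0^TC_0 .
\]
Then $S$ is skew-symmetric, $e^{St}w=w(\cdot+t)$, and $e^{ST}=I$. For $\epsilon>0$ and a map $g:\mc H\to\mc H$, the {\it resonator} is the system
\begin{equation}\label{res}
\dot x=(S+\epsilon\gamma G)x+\epsilon g(x)+\sqrt\epsilon\,C_0^Tu,\qquad y=\sqrt\epsilon\,C_0x .
\end{equation}
It is a truncated model of a rotating ring with one tap for each graph. By (\ref{taps}), the part of the ring near $\xi=0$ passes tap $\nu$ only while graph $\nu$ is active. If $g$ is linear with $\He g\le0$, the resonator is $\gamma$-passive. Under the coupling (\ref{cpl}),
\begin{equation}\label{resnet}
\dot x_k=Sx_k+\epsilon g(x_k)-\epsilon\sum_j(L_{\sigma(t)}-\gamma I)_{kj}\,Gx_j .
\end{equation}
In the rotating frame $x_k=e^{St}w_k$, the coupling is described by the $T$-periodic operator
\[
\mc K(t)=(M_{\sigma(t)}-\gamma I)\otimes e^{-St}Ge^{St},
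\]
where $M_\nu=L_\nu$, or $M_\nu=\Lambda_\nu$ if only the disagreement is considered. Let $\bar{\mc K}$ be its mean over a period. Elements of $\RR^p\otimes\mc H$ are regarded as $p\times d$ matrix functions of $\xi$.

\begin{lemma}\label{le:res}
Let the columns of $Z\in\RR^{p\times d}$ lie in a subspace $\mc E$ invariant under all $M_\nu$, and define $R$ by (\ref{R}). Then the Fourier coefficients of $\bar{\mc K}(\phi Z)$ are $c_mR_m$, $|m|\le\ell$, where the columns of $R_m$ lie in $\mc E+\ii\mc E$, $R_{-m}=\overline{R_m}$, and
\[
\max_{|m|\le\ell}\|R_m-R\|=O(1/\ell)\qquad\text{as }\ell\to\infty .
\]
\qed
\end{lemma}
\emph{Proof:} For $w,w'\in\mc H$ we have
\[
\langle w',e^{-St}Ge^{St}w\rangle=\sum_\nu w'(t-t_\nu)^TX_\nu w(t-t_\nu).
\]
Multiply by an entry of $M_{\sigma(t)}-\gamma I$, average over $t$, and substitute $\xi=t-t_\nu$ in the $\nu$th term. This shows that $\bar{\mc K}(\phi Z)$ is the Fourier truncation to degree $\ell$ of $\phi(\xi)R(\xi)$, where
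\[
R(\xi)=\sum_\nu(M_{\sigma(t_\nu+\xi)}-\gamma I)ZX_\nu .
\]
This real function is bounded, does not depend on $\ell$, and has columns in $\mc E$. By (\ref{taps}) it equals $R$ for $|\xi|\le\delta$. Hence
\[
c_m(R_m-R)=\frac1T\int_{\delta\le|\xi|\le T/2}\phi(\xi)\,(R(\xi)-R)\,e^{-\ii m\omega\xi}\,d\xi .
\]
By Lemma \ref{le:win} the right side is bounded uniformly in $m$ and $\ell$, while $c_m\ge\ell\kappa/2$.\qedp

\begin{theorem}\label{th:nec}
Let $\gamma>\alpha(\mc L)$. For every cyclic signal there exists a controllable, observable, $\gamma$-passive system (\ref{sys}) that diverges under the coupling (\ref{cpl}). If $\gamma\le0$, its matrix $A$ is Hurwitz.\qed
\end{theorem}
\emph{Proof:} Apply Lemma \ref{le:dual} to $M_\nu=\Lambda_\nu$ with the full cone, and choose $\beta>0$ with $\He F<-2\beta I$. In Lemma \ref{le:res} we can write $R_m=ZF_m$, where $F_{-m}=\overline{F_m}$ and $F_m-F=O(1/\ell)$ uniformly. Fix $\ell$ so large that $\He F_m<-\beta I$ for all $|m|\le\ell$.

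Let $g$ be the linear map on $\mc H$ that multiplies the $m$th Fourier coefficient by $F_m^T+\beta I$. It is real, commutes with $S$, and satisfies $\He g<0$. So (\ref{res}) is $\gamma$-passive, and its state matrix is Hurwitz if $\gamma\le0$. In the rotating frame, the disagreement dynamics of (\ref{resnet}) read
\[
\dot w=\epsilon\,(I\otimes g-\mc K(t))\,w .
\]
The $m$th Fourier coefficient of $(I\otimes g-\bar{\mc K})(\phi Z)$ is
\[
c_mZ(F_m+\beta I)-c_mZF_m=\beta c_mZ .
\]
Thus $\beta$ is an eigenvalue of $I\otimes g-\bar{\mc K}$. The transition matrix over one period is
\[
I+\epsilon T\big(I\otimes g-\bar{\mc K}+O(\epsilon)\big),
\]
and it has an eigenvalue $1+\epsilon T(\beta+o(1))$. For small $\epsilon$ this has modulus greater than one. Since $e^{ST}=I$, the system diverges.

It remains to check minimality. The term $\epsilon\gamma G$ is a static output feedback, so it can be ignored. The matrix $S+\epsilon g$ is block diagonal over the harmonics, with blocks $\ii m\omega I+\epsilon(F_m^T+\beta I)$. For small $\epsilon$ these blocks have disjoint spectra. Every eigenvector of $S+\epsilon g$, or of its transpose, is then a single harmonic $ve^{\ii m\omega\xi}$. None of these is annihilated by $C_0$, because $X_\nu>0$. The Hautus test gives observability and controllability.\qedp

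The resonator has several inputs and depends on the schedule. If instead the schedule may be chosen, one scalar system serves for all families on $N$ nodes. Fix positive numbers $\omega_1,\ldots,\omega_{N-1}$ that are linearly independent over the rationals, and let $\Sigma_N$ be the passive observable system
\[
\ddot q_m+\omega_m^2q_m=u,\quad m=1,\ldots,N-1,\qquad y=\sum_m\dot q_m .
\]
We can now state the main result.

\begin{theorem}\label{th:main}
Let $\mc L$ be a finite family of graphs with connected union. The following are equivalent.
\begin{enumerate}
\item[(i)] $\alpha(\mc L)\ge0$.
\item[(ii)] Under every admissible signal, every passive observable system synchronizes exponentially.
\item[(iii)] There is a cyclic signal under which every passive observable system synchronizes.
\item[(iv)] $\Sigma_N$ synchronizes under every admissible signal of the family $\mc L\cup\{0\}$, obtained by adding the empty graph.\qed
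\end{enumerate}
\end{theorem}
\emph{Proof:} Theorem \ref{th:suf}(b) gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. Theorem \ref{th:nec} with $\gamma=0$ gives (iii)$\Rightarrow$(i). The empty graph satisfies the inequality in (\ref{index}) for all $a\le0$, so Theorem \ref{th:suf}(b) also gives (i)$\Rightarrow$(iv). It remains to make $\Sigma_N$ diverge when $\alpha(\mc L)<0$.

Take $Z$, $\Gamma_\nu$, $X_\nu$ and $F$ from (\ref{F}), with $M_\nu=\Lambda_\nu$ and $\gamma=0$. A change of basis in $\mc E$, with the corresponding congruence of the $X_\nu$, changes $F$ by a congruence. We may therefore assume $F=-I+J$ with $J$ skew-symmetric. The map $Y\mapsto YJ-\sum_\nu\Gamma_\nu YX_\nu$ then has the eigenvalue $1$, with eigenvector $Y=I$. Perturb $J$ to a skew-symmetric $J'$ with eigenvalues in $\ii\mathbb Q$, keeping an eigenvalue of this map in the open right half plane. Choose $s_0>0$ with $e^{J's_0}=I$. Right multiplication of the solutions by $e^{-J's}$ shows that the transition matrix over $[0,s_0]$ of
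\begin{equation}\label{slow}
\frac{dY}{ds}=-\sum_\nu\Gamma_\nu YP_\nu(s),\qquad P_\nu(s)=e^{J's}X_\nu e^{-J's}>0,
\end{equation}
has spectral radius greater than one. This remains true for a close piecewise constant approximation of the $P_\nu$.

In the coordinates $(\dot q_m,\omega_mq_m)$, the matrix $A$ of $\Sigma_N$ is skew-symmetric. In the frame rotating with $e^{At}$, equation (\ref{dis}) becomes
\[
\dot W=-\Lambda_{\sigma(t)}W\,b(\theta(t))\,b(\theta(t))^T,\qquad
b(\theta)=\begin{pmatrix}\cos\theta\\-\sin\theta\end{pmatrix},\qquad\theta_m(t)=\omega_mt,
\]
where the cosine and sine act entrywise. Call $\exp(-h\Lambda_\nu\otimes b(\theta)b(\theta)^T)$, with $h>0$ and $\theta$ arbitrary, an {\it elementary factor}. Observe that
\[
\tfrac12\big(b(\theta)b(\theta)^T+b(-\theta)b(-\theta)^T\big)=\operatorname{diag}(vv^T,\ast),\qquad v=\cos\theta,
\]
and that $v$ can be any point of $[-1,1]^{N-1}$. Hence, for any $d\times d$ matrices $P_\nu\ge0$, some nonnegative combination of the matrices $\Lambda_\nu\otimes b(\theta)b(\theta)^T$ leaves the space of matrices $W=[\,ZY\ \ 0\,]$ invariant and acts on it as $Y\mapsto\sum_\nu\Gamma_\nu YP_\nu$. By (\ref{slow}), the Lie product formula and the continuity of the spectral radius, some finite product $\Psi$ of elementary factors has spectral radius greater than one. Appending factors with small $h$, we may assume that every $\nu$ occurs in it.

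Fix $\epsilon>0$, and split each factor into equal factors with $h\max_m\omega_m<\epsilon$. By Kronecker's theorem, $\theta(t)$ comes within $\epsilon$ of any point of the torus in every time interval of some fixed length. To realize one factor, use the empty graph for one time unit, keep it until $\theta(t)$ is within $\epsilon$ of the required phase, and then activate $L_\nu$ for the time $h$. Running through the factors of $\Psi$ again and again defines an admissible signal whose rounds have bounded length. The total active time in a round does not depend on $\epsilon$, so each round has transition matrix $\Psi+O(\epsilon)$.

Decompose vectors as $w_++w_-$, where $w_+$ lies in the spectral subspace of the eigenvalues of $\Psi$ of maximal modulus and $w_-$ in the complementary one. In suitable norms, $|\Psi w_+|\ge\rho_+|w_+|$ and $|\Psi w_-|\le\rho_-|w_-|$ with $\rho_+>\max(1,\rho_-)$. For small $\epsilon$, every round therefore preserves the set $|w_-|\le|w_+|$ and multiplies $|w_+|$ on it by at least $(1+\rho_+)/2$. Thus $\Sigma_N$ diverges.\qedp

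\begin{remark}
The theorem gives the same answer for every class of admissible signals that contains a cyclic one. This includes the classes defined by a lower bound on the dwell time or by an upper bound on the period. There is no conflict with dwell time theorems such as those in \cite{QMYW}, where the required dwell time depends on the system.
\end{remark}

\section{Extensions and Generalizations}\label{sec:ext}
The map $g$ in the resonator may differ from node to node, and it may be nonlinear. Each of these freedoms corresponds to a smaller cone in (\ref{index}). In this section $z_k^T$, $r_k^T$ and $r_{k,m}^T$ denote the $k$th rows of $Z$, $R$ and $R_m$.

\subsection{Non-Identical Linear Systems}
Let node $k$ carry its own passive system $(A_k,B_k,C_k)$, all with the same number of outputs. We say that the {\it outputs synchronize} if $y_j-y_k\to0$ for all $j,k$ along every solution. Balanced graphs are known to suffice \cite{ChSp}. Up to a rescaling of the nodes, they are also necessary.

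\begin{theorem}\label{th:het}
Let the union of $\mc L$ be strongly connected. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a vector $\pi$ with positive entries such that $\pi^TL_\nu=0$ for all $\nu$.
\item[(ii)] Under every admissible signal, the outputs of any $N$ passive linear systems synchronize.
\item[(iii)] There is a cyclic signal under which the outputs of any $N$ passive linear systems synchronize.\qed
\end{enumerate}
\end{theorem}
\emph{Proof:} Assume (i), and let $V=\frac12\sum_k\pi_k|x_k|^2$. Then
\[
\dot V\le\sum_k\pi_ky_k^Tu_k=-\tfrac12\sum_{k,j}\pi_ka_{kj}(t)|y_j-y_k|^2 .
\]
So $x$ is bounded, and both the right side and $|u|^2$ are integrable. Take any sequence $s_i\to\infty$. Along a subsequence, $x(s_i+\cdot)$ converges locally uniformly to a solution of the uncoupled systems, whose outputs $y_k^*$ are analytic. Along a further subsequence, there is a fixed connected graph each of whose links is active on an interval of length $\tau$ in $[s_i,s_i+T+2\tau]$. For each such link, $y_j^*=y_k^*$ on an interval, and hence everywhere. Therefore $y_j(s_i)-y_k(s_i)\to0$ for all $j,k$. This proves (ii), which implies (iii).

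Now assume that (i) fails. We claim that the index of $\{L_\nu\}$ with respect to the cone of nonnegative diagonal matrices is negative. Otherwise Lemma \ref{le:basic}(a) gives a nonzero diagonal $D\ge0$ with $\He(DL_\nu)\ge0$. These forms vanish at $1_N$, so $\pi=D1_N$ satisfies $\pi^TL_\nu=0$. Strong connectivity of the union forces $\pi$ to be positive, a contradiction.

Lemma \ref{le:dual} with $\gamma=0$ now gives $z_k^Tr_k<0$ whenever $z_k\ne0$. Fix a cyclic signal. For small $\beta>0$ and large $\ell$, Lemma \ref{le:res} shows that $v=r_{k,m}+\beta z_k$ satisfies $\Re z_k^Tv<0$ for all these $k$ and all $|m|\le\ell$. With $P_k=z_kz_k^T/|z_k|^2$, put
\[
D_{k,m}=-(I-P_k)+\frac{vz_k^T-z_kv^*+(v^*z_k)P_k}{|z_k|^2}.
\]
Then $D_{k,m}z_k=v$ and $\He D_{k,m}<0$. If $z_k=0$, then $r_{k,m}=0$ and we put $D_{k,m}=-I$. Give node $k$ the resonator whose map $g_k$ multiplies the $m$th Fourier coefficient by $D_{k,m}$. These systems are real, passive and asymptotically stable. The averaged closed loop $\operatorname{diag}(g_k)-\bar{\mc K}$ has the eigenvector $\phi Z$ with eigenvalue $\beta$. As in Theorem \ref{th:nec}, some solution grows exponentially for small $\epsilon$. Its output differences are unbounded, since bounded inputs would produce bounded states. So (iii) fails.\qedp

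\subsection{Identical Nonlinear Systems}
Consider identical autonomous systems $\dot x_k=f(x_k)+Bu_k$, $y_k=B^Tx_k$, where $f$ is globally Lipschitz and
\begin{equation}\label{inc}
(x-x')^T(f(x)-f(x'))\le\gamma\,|B^T(x-x')|^2\qquad\text{for all }x,x'.
\end{equation}
This is the incremental form of $\gamma$-passivity. Let $\alpha_u(\mc L)$ be the supremum of the numbers $a$ for which the Laplacian $L_u$ of some connected undirected weighted graph satisfies
\[
\He\big(L_u(L_\nu-aI)\big)\ge0\qquad\text{for all }\nu .
\]
Equivalently, $\alpha_u$ is the index of $\{\Lambda_\nu\}$ with respect to the cone of reduced Laplacians of undirected graphs, so $\alpha_u\le\alpha$. Part (a) below is the criterion of Wu and Chua \cite{WuCh,Wu}. Part (b) shows that it cannot be improved, even for a single fixed graph. Its last step, monotone interpolation of dual data, is also used in \cite{KhSch}.

\begin{theorem}\label{th:nl}
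(a) If $\gamma<\alpha_u(\mc L)$, the outputs of every system satisfying (\ref{inc}) synchronize under every switching signal.\\
(b) If $\gamma>\alpha_u(\mc L)$, then for every cyclic signal there is a system satisfying (\ref{inc}) for which the network has a periodic solution with unsynchronized outputs.\qed
\end{theorem}
\emph{Proof:} (a) Take $L_u$ for some $a>\gamma$. The function $V=\frac12x^T(L_u\otimes I)x$ is a nonnegative combination of the $|x_j-x_k|^2$, so (\ref{inc}) gives $\dot V\le-(a-\gamma)y^T(L_u\otimes I)y$. The state differences are therefore bounded. The output differences are square integrable with bounded derivatives, so they tend to zero.

(b) \emph{Step 1: a static configuration.} We find a subspace $\mc E\subset\RR^N$ invariant under all $L_\nu$, matrices $X_\nu>0$, and a matrix $Z$ with columns in $\mc E$ and rows not all equal, with the following property. Define $R$ by (\ref{R}) with $M_\nu=L_\nu$, and use the conventions $z_0=r_0=0$ and $v_0=0$. Then for all $j,k\in\{0,\ldots,N\}$,
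\begin{equation}\label{alt}
\text{either}\quad(z_j-z_k)^T(r_j-r_k)<0,\qquad\text{or}\quad v_j=v_k\ \text{ for all }v\in\mc E .
\end{equation}

If $\gamma>0$, apply Lemma \ref{le:dual} to $\{\Lambda_\nu\}$ and the cone defining $\alpha_u$, obtaining $Z'$ and $X_\nu$. Let $\mc E$ be spanned by $1_N$ and the columns of $UZ'$, and put $Z=UZ'+1_Nz^T$. The generators $U^T(e_j-e_k)(e_j-e_k)^TU$ of the cone give (\ref{alt}) for $j,k\ge1$, whatever $z$ is. Moreover $z_k^Tr_k=-\gamma\sum_\nu z^TX_\nu z+O(|z|)$, which is negative for large $|z|$.

If $\gamma\le0$, consider the cone generated by $(e_j-e_k)(e_j-e_k)^T$, $0\le j,k\le N$, where $e_0=0$. The index of $\{L_\nu\}$ with respect to this cone is at most $\alpha_u$. To see this, let $Q>0$ in the cone satisfy $\He(QL_\nu)\ge aQ$, and put $\pi=Q1_N$, which has nonnegative entries. Then $L_u=Q-\pi\pi^T/(\pi^T1_N)$ is the Laplacian of a connected undirected graph. For $v'=v-1_N\pi^Tv/(\pi^T1_N)$ we have $Qv'=L_uv$, and hence
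\[
v^TL_u(L_\nu-aI)v=v'^TQ(L_\nu-aI)v'\ge0 .
\]
So Lemma \ref{le:dual} applies and gives (\ref{alt}). If all rows of $Z$ were equal, we would have $z_1\ne0$ and $z_1^Tr_1=-\gamma\sum_\nu z_1^TX_\nu z_1\ge0$, contradicting (\ref{alt}).

\emph{Step 2: a periodic trajectory.} Let $w^0=\phi Z$ and $q^0=\bar{\mc K}w^0$. On the invariant space $\mc E\otimes\mc H$, consider
\[
\dot w=\epsilon\,(q-\mc K(t)w),\qquad w(0)=w^0,
\]
with a constant vector $q$. The condition $w(T)=w^0$ has the form $(I+O(\epsilon))q=q^0+O(\epsilon)$. For fixed $\ell$ and small $\epsilon$ there is thus a $T$-periodic solution, with
\begin{equation}\label{small}
q=q^0+O(\epsilon),\qquad w(t)=w^0+O(\epsilon),\qquad\dot w(t)=O(\epsilon).
\end{equation}
Put $x_k(t)=e^{St}w_k(t)$ and $\psi_k(t)=e^{St}q_k$. The $x_k$ solve (\ref{resnet}) provided that $g(x_k(t))=\psi_k(t)$ for all $k$ and $t$.

\emph{Step 3: monotonicity.} We show that, for large $\ell$ and then small $\epsilon$, there is $c>0$ with
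\begin{equation}\label{coco}
\big\langle x_j(t)-x_k(s),\,\psi_j(t)-\psi_k(s)\big\rangle\le-c\,|\psi_j(t)-\psi_k(s)|^2
\end{equation}
for all $j,k,t,s$. By periodicity we may assume that $h=t-s$ satisfies $|h|\le T/2$. If $w$ and $q$ are replaced by $w^0$ and $q^0$, the left side becomes
\[
\Delta(h)=\sum_{|m|\le\ell}c_m^2\,\Re\big[(e^{\ii m\omega h}z_j-z_k)^*(e^{\ii m\omega h}r_{j,m}-r_{k,m})\big].
\]

Suppose first that $z_j\ne z_k$. Let $\rho(h)=\langle\phi(\cdot+h),\phi\rangle/\|\phi\|^2$, which lies in $[0,1]$ because $\phi\ge0$. By Lemma \ref{le:res}, uniformly in $h$,
\[
\frac{\Delta(h)}{\|\phi\|^2}=\rho(h)\,(z_j-z_k)^T(r_j-r_k)+(1-\rho(h))\,(z_j^Tr_j+z_k^Tr_k)+O(1/\ell).
\]
By (\ref{alt}) this is a convex combination of two fixed negative numbers, up to $O(1/\ell)$. For large $\ell$ and small $\epsilon$, the left side of (\ref{coco}) is therefore bounded above by a negative constant, while the $\psi_k$ are bounded.

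Suppose next that $z_j=z_k\ne0$. By (\ref{alt}), $w_j=w_k$ and $q_j=q_k$, and for large $\ell$
\[
\Delta(h)=\sum_{|m|\le\ell}c_m^2\,|e^{\ii m\omega h}-1|^2\,\Re z_j^Tr_{j,m}\le-c'h^2
\]
with $c'>0$, since no term is positive and the term $m=1$ has this bound. By (\ref{small}),
\[
e^{Sh}w_j(t)-w_j(s)=(e^{Sh}-I)w_j^0+O(\epsilon|h|),\qquad
(e^{Sh}-I)q_j=(e^{Sh}-I)q_j^0+O(\epsilon|h|).
\]
The left side of (\ref{coco}) is thus at most $-c'h^2+O(\epsilon h^2)$, while $|\psi_j(t)-\psi_j(s)|=O(|h|)$.

Finally, if $z_j=z_k=0$, then (\ref{alt}) shows that $x_j,x_k,\psi_j,\psi_k$ all vanish. This proves (\ref{coco}).

\emph{Step 4: extension.} By (\ref{coco}), the assignment $x_k(t)\mapsto x_k(t)+2c\,\psi_k(t)$ is well defined and $1$-Lipschitz. Kirszbraun's theorem \cite{Ki} states that a $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to a $1$-Lipschitz map on the whole space. Let $\chi$ be such an extension, and set $g(x)=(\chi(x)-x)/(2c)$. Then $g$ is globally Lipschitz, $\langle x-x',g(x)-g(x')\rangle\le0$, and $g(x_k(t))=\psi_k(t)$. The resonator (\ref{res}) therefore satisfies (\ref{inc}), and $x(t)$ is a periodic solution of the network. If $z_j\ne z_k$, the $\nu$th block of $(y_j(t_\nu)-y_k(t_\nu))/\sqrt\epsilon$ is $\phi(0)X_\nu^{1/2}(z_j-z_k)+O(\epsilon)$, which is nonzero for small $\epsilon$.\qedp

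\section{Examples}\label{sec:ex}
In the examples we write the matrix $Q$ of (\ref{index}) in node coordinates, as an $N\times N$ matrix with $Q1_N=0$.

\medskip
\emph{Example 1: Nodes that take turns}\\
Let $L$ be strongly connected, with rows $l_k^T$, and let one node at a time listen to all its neighbors, so that $L_k=e_kl_k^T$. Then $\alpha\ge0$ if and only if there are $\pi_k>0$ with
\begin{equation}\label{db}
\pi_ka_{kj}=\pi_ja_{jk}\qquad\text{for all }j,k .
\end{equation}
Indeed, if $\alpha\ge0$, Lemma \ref{le:basic}(a) gives $Q\ne0$ with $(v^TQe_k)(l_k^Tv)\ge0$ for all $v$. This forces $Qe_k=\pi_kl_k$ with $\pi_k\ge0$. Symmetry of $Q$ is (\ref{db}), and strong connectivity makes every $\pi_k$ positive. Conversely, under (\ref{db}) the matrix $Q=\operatorname{diag}(\pi)L$ has kernel spanned by $1_N$, is positive semidefinite, and satisfies $QL_k=\pi_kl_kl_k^T$.

On an undirected graph, taking turns therefore synchronizes all identical passive observable systems, although no $L_k$ is balanced, symmetric or satisfies condition (i) of Theorem \ref{th:het}. On a directed ring with $N\ge3$, every cyclic schedule makes some stable passive system diverge. Adding a complete graph with weights $\eta$ to each $L_k$ raises the index by $\eta N$. For small $\eta$ the divergence persists, even though every node now hears every other node at all times.

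\medskip
\emph{Example 2: Averaging over the neighbors}\\
Take all connected undirected unweighted graphs on ten nodes, and let each node divide its coupling by its degree. The family is invariant under relabeling of the nodes. As in \cite{OlTs}, averaging over permutations shows that it suffices to consider $Q=UU^T$. Consider two adjacent hubs with four leaves each. Let $v$ equal $\pm2$ at the hubs and $\pm1$ at their respective leaves. Then $v\perp1_N$ and $v^TLv=2(2\cdot\frac85-4)<0$, so $\alpha<0$. The absence of a quadratic Lyapunov function, which is harmless for integrators, thus implies that some stable passive system diverges.

\medskip
\emph{Example 3: Arbitrary directed switching}\\
Let $\mc L$ consist of all graphs in which each node listens to at most one other node, with unit weight. Its convex hull contains every graph with $\sum_ja_{kj}\le1$. Again we may take $Q=UU^T$, which is the Laplacian of a complete graph, so $\alpha_u=\alpha$. For a unit vector $v\perp1_N$,
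\[
\min_{L\in\mc L}v^TLv=1-\max_{\mc J,j,k}\Big(\sum_{i\in\mc J}v_i\Big)(v_j-v_k),
\]
where $\mc J$ ranges over the sets of nodes. The maximum of $(b_1^Tv)(b_2^Tv)$ over unit vectors is $(|b_1||b_2|+b_1^Tb_2)/2$. Applying this to the projection on $1_N^\perp$ of the indicator of $\mc J$, and to $e_j-e_k$, gives
\[
\alpha=\alpha_u=\frac12-\frac12\sqrt{\frac{2\lfloor N^2/4\rfloor}{N}} .
\]
The excess of passivity that guarantees synchronization under arbitrary directed switching therefore grows like $\sqrt{N/8}$.

\medskip
\emph{Example 4: Linear and nonlinear thresholds differ}\\
Consider the single graph
\[
L=\begin{pmatrix}5&-1&-4\\-3&3&0\\-2&-2&4\end{pmatrix}.
\]
In the coordinates $v_1-v_2$ and $v_1+v_2-2v_3$ it acts as $\left(\begin{smallmatrix}6&2\\0&6\end{smallmatrix}\right)$, so $\alpha=6$. A $2\times2$ matrix $Q>0$ in these coordinates certifies exactly the values $a\le6-Q_{11}/\sqrt{\det Q}$. Undirected Laplacians satisfy $Q_{11}\ge Q_{22}$, and the path $1$--$3$--$2$ gives a multiple of the identity. Hence $\alpha_u=5$. For $5<\gamma<6$, every $\gamma$-passive observable linear system synchronizes on this graph, but some nonlinear system satisfying (\ref{inc}) does not.

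\section{Conclusion and future work}
For finitely many graphs with connected union, switched periodically, static diffusive coupling synchronizes all passive observable linear systems exactly when $\alpha(\mc L)\ge0$. This identifies the condition that static coupling needs beyond the uniform connectivity that suffices for the dynamic controllers of \cite{SS}. Restricting the Lyapunov matrix to undirected Laplacians gives the threshold for identical nonlinear systems, and restricting it to diagonal matrices gives the condition for non-identical passive ones.

Several questions are not settled here. Necessity is proved for each periodic signal, but not for an individual aperiodic or random signal, nor for an individual graph with continuously varying weights. The smallest order and number of inputs of a diverging system for a given schedule are unknown. The boundary cases $\gamma=\alpha\ne0$ for linear systems and $\gamma=\alpha_u$ for nonlinear systems are also left open.

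\begin{thebibliography}{99}
\bibitem{BFT} H. Bercovici, C. Foias and A. Tannenbaum, Structured interpolation theory, {\it Operator Theory: Advances and Applications} 47, 1990.
\bibitem{BoYa} S. Boyd and Q. Yang, Structured and simultaneous Lyapunov functions for system stability problems, {\it Int. J. Control} 49, 1989.
\bibitem{ChSp} N. Chopra and M. W. Spong, Passivity-based control of multi-agent systems, in {\it Advances in Robot Control}, Springer, 2006.
\bibitem{Do} C. L. Dolph, A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level, {\it Proc. IRE} 34, 1946.
\bibitem{KhSch} A. Kharitenko and C. W. Scherer, On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities, arXiv:2210.14992.
\bibitem{KhSc} S. Z. Khong and A. van der Schaft, On the converse of the passivity and small-gain theorems for input--output maps, {\it Automatica} 97, 2018.
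\bibitem{Ki} M. D. Kirszbraun, \"Uber die zusammenziehende und Lipschitzsche Transformationen, {\it Fund. Math.} 22, 1934.
\bibitem{Mo} L. Moreau, Stability of continuous-time distributed consensus algorithms, {\it Proc. 43rd IEEE Conf. Decision and Control}, 2004.
\bibitem{OlTs} A. Olshevsky and J. N. Tsitsiklis, On the nonexistence of quadratic Lyapunov functions for consensus algorithms, {\it IEEE Trans. Automat. Control} 53, 2008.
\bibitem{QMYW} J. Qin, Q. Ma, X. Yu and L. Wang, On synchronization of dynamical systems over directed switching topologies: an algebraic and geometric perspective, arXiv:1807.07840.
\bibitem{SS} L. Scardovi and R. Sepulchre, Synchronization in networks of identical linear systems, arXiv:0805.3456; {\it Automatica} 45, 2009.
\bibitem{Sh} J. S. Shamma, Robust stability with time-varying structured uncertainty, {\it IEEE Trans. Automat. Control} 39, 1994.
\bibitem{SuHu} Y. Su and J. Huang, Stability of a class of linear switching systems with applications to two consensus problems, {\it IEEE Trans. Automat. Control} 57, 2012.
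\bibitem{Tu1} S. E. Tuna, Conditions for synchronizability in arrays of coupled linear systems, arXiv:0811.3530.
\bibitem{Tu2} S. E. Tuna, Sufficient conditions on observability grammian for synchronization in arrays of coupled time-varying linear systems, arXiv:0811.3496.
\bibitem{Wu} C. W. Wu, Synchronization in networks of nonlinear dynamical systems coupled via a directed graph, {\it Nonlinearity} 18, 2005.
\bibitem{WuCh} C. W. Wu and L. O. Chua, Synchronization in an array of linearly coupled dynamical systems, {\it IEEE Trans. Circuits Syst. I} 42, 1995.
\bibitem{YuZe} F.-Y. Yue and D. Zelazo, A passivity analysis for nonlinear consensus on balanced digraphs, arXiv:2411.05933.
\end{thebibliography}

\end{document}
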